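# The Number of Replications Needed to Confirm Convexity at Random Design Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a $C^2$ function with positive definite Hessian on a convex body in $\mathbb R^d$ is simulated $n$ times at each of $r$ design points, drawn independently from a continuous positive density. We ask how fast $n$ must grow with $r$ for the posterior probability of convexity to approach one. The noise is a stationary, locally isotropic Gaussian field with smoothness index $H\in[0,2)$, $H\ne1$, whose covariance is smooth away from the origin. Independent sampling has $H=0$, and $H>0$ models common random numbers. We find the threshold and the limiting distribution of the posterior probability at the threshold. There is a phase transition at $H_*=(d-1)/(2d-1)$. Below $H_*$, the last obstacles to convexity are close pairs of design points, and the threshold has order $r^{(6-4H)/d}$. Above $H_*$, they are nearly collinear triples, and the order is $r^{(4-2H)(4d-1)/(d(3d-1))}$. At $H_*$ there is an extra factor $\log^2r$. These statements are for a known covariance and a flat prior. With an unknown covariance and the Jeffreys prior, the same threshold applies to $n-r$.

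## 1. Introduction

Our aim is to determine how much simulation it takes before a convex function looks convex. Jian and Henderson (2017) observe a function $g$ with Gaussian noise at $r$ design points. They compute the posterior probability that some convex function passes through the true values, and prove consistency when the design is fixed and the number $n$ of replications grows. They give no formal rule for choosing $r$ or $n$.

The two choices are linked. An analyst who doubts that $g$ is convex between the design points will add more points. But more points create constraints with less slack, so the posterior probability can collapse even though $g$ is convex. How many replications does a finer design require? And how many are saved by common random numbers (CRN), which Jian and Henderson allow in order to preserve the shape of $g$?

We answer both questions for independently sampled design points, a smooth strongly convex $g$, and stationary Gaussian noise (Assumptions 1 and 2). The answer depends on the smoothness index $H$ of the noise. Independent sampling gives $H=0$. Under CRN, $H=1/2$ is the natural model for sample paths with jumps, and $H=3/2$ for sample paths with kinks. With a known covariance, the thresholds for $n$ have the following orders.

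| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $H=0$ | $r^6\log^2r$ | $r^3$ | $r^2$ |
| $H=1/2$ | $r^{9/2}$ | $r^{21/10}$ | $r^{11/8}$ |
| $H=3/2$ | $r^{3/2}$ | $r^{7/10}$ | $r^{11/24}$ |

Comparing curvature with noise at the typical spacing $r^{-1/d}$ would suggest the order $r^{(4-2H)/d}$. This is always too small, because a few rare configurations decide the outcome.

Informally, take the typical spacing as the unit of length, and let $\epsilon$ be the noise level at that scale. A pair at distance $a$ causes trouble when $a^{1-H}\lesssim\epsilon$. For $H<1$ this has probability of order $\epsilon^{d/(1-H)}$ per point. A triple of diameter $b$ causes trouble when $b^{2-H}\lesssim\epsilon$ and its middle point is within about $b^2$ of the line through the other two. This has probability of order $\epsilon^{(3d-1)/(2-H)}$. The two exponents cross at $H_*$.

Related work falls into three groups. The first concerns tests of convexity, e.g., Juditsky and Nemirovski (2002) and Abrevaya and Jiang (2005). There convexity is the null hypothesis, and the issue is how large a violation must be to be detected. Here every constraint must be confirmed. The effect of CRN on a single difference is well understood (Glasserman and Yao 1992, L'Ecuyer and Perron 1994), but we need the worst of many differences.

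The second group concerns convex position. Bárány (2001) and Irlbeck and Kabluchko (2026) study the probability that uniform points in a fixed convex body are in convex position. Devillers et al. (2016) bound the expected number of faces of a convex hull after independent perturbations of the points.

The third group is the closest. A vector of values is convex exactly when an associated Laguerre (power) diagram has no empty cell (Aurenhammer 1987). Laguerre diagrams of Poisson processes are studied by Lautensack and Zuyev (2008) and Gusakova and in Wolde-Lübke (2026). Poisson-type limits for extreme cells are proved by Calka and Chenavier (2014) for Voronoi diagrams, and by Schulte and Švarc Petráková (2026) for large Laguerre inradii. The idea that close pairs and flat triangles obey Poisson limit laws, which we use, goes back to Silverman and Brown (1978).

In this language, we determine when the first cell disappears under small, possibly correlated, perturbations of the weights. We know of no earlier result giving this threshold, even for independent weights.

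**Notation.** We write $\Rightarrow$ for convergence in distribution, $\Phi$ for the standard normal distribution function, and $B$ for the beta function. The support function of a convex set $V$ is $h_V$. Surface measure on the unit sphere $\mathbb S^{d-1}$ is $\mathrm de$; it is counting measure when $d=1$. The constant $C$ may change from line to line and never depends on $r$.

## 2. Problem Statement and Assumptions

**Assumption 1.** The set $S\subset\mathbb R^d$ is compact and convex with nonempty interior. The design points $X_1,\dots,X_r$ are i.i.d. with a density $\rho$ on $S$ that is continuous and positive. The function $g$ is $C^2$ near $S$, and its Hessian $A(x)$ is positive definite on $S$.

Replication $j$ returns the vector $Y_j=(g(X_i)+\xi_j(X_i))_{i\le r}$. The $\xi_j$ are independent copies of a random field $\xi$ and are independent of the design.

**Assumption 2.** The field $\xi$ is centered, stationary and Gaussian. Its covariance function $\gamma$ is strictly positive definite and is $C^4$ away from the origin. For some $\sigma>0$, one of the following holds as $u\to0$, $u\neq0$:

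- $0\le H<1$ and $\gamma(0)-\gamma(u)\sim\frac12\sigma^2|u|^{2H}$;
- $1<H<2$, $\gamma\in C^2$, and $\nabla^2\gamma(u)-\nabla^2\gamma(0)=\frac12\sigma^2\nabla^2|u|^{2H}+o(|u|^{2H-2})$.

Isotropic Matérn covariances of order $H\in(0,2)\setminus\{1\}$ qualify. So does independent noise of variance $\sigma^2/2$, with $H=0$. Adding a smooth stationary field to independent noise, as in the first experiment of Jian and Henderson, changes neither $H$ nor $\sigma$.

Let $\mathbb C\subset\mathbb R^r$ be the cone of restrictions of convex functions to the design. We identify functions with their restrictions. As in Jian and Henderson (2017, Section 5), $f\in\mathbb C$ if and only if, for every $i$, some $z\in\mathbb R^d$ solves
$$\langle z,X_j-X_i\rangle\le f_j-f_i\quad\text{for all }j\ne i.\tag{LS$_i$}$$

We use two standard posterior distributions (Gelman et al. 2003). Let $\bar Y$ be the mean of all $n$ replications, and let $\Xi=\sum_j(Y_j-\bar Y)(Y_j-\bar Y)^T$.

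- If the covariance matrix $\Gamma=(\gamma(X_i-X_j))$ is known and the prior is flat, the posterior is $N(\bar Y,\Gamma/n)$. We set $\nu=n$.
- If $\Gamma$ is unknown, the prior is proportional to $(\det\Gamma)^{-(r+1)/2}$, and $n>r$, the posterior is $t_{n-r}(\bar Y,\Xi/(n(n-r)))$. We set $\nu=n-r$.

In either case $p_{n,r}$ denotes the posterior probability of $\mathbb C$. The function $g$ is fixed, so $p_{n,r}$ is random through the design and the data.

## 3. Asymptotic Distribution of the Posterior Probability

Put $H_*=(d-1)/(2d-1)$ and
$$\alpha=\begin{cases}d/(1-H),&H\le H_*,\\(3d-1)/(2-H),&H\ge H_*.\end{cases}$$
Then $\alpha-(2d-1)$ has the sign of $H-H_*$, and $\alpha\le(3d-1)/(2-H)$ always. Let $\alpha_0=\min(\alpha,2d-1)$. Let $L_r=\log r$ if $H=H_*$, and $L_r=1$ otherwise.

The constants involve the typical Poisson–Voronoi cell
$$V=\{z:\langle z,y\rangle\le|y|^2/2\text{ for all }y\in\Pi\},$$
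where $\Pi$ is a unit-rate Poisson process on $\mathbb R^d$. Almost surely $V$ is a bounded polytope with $0$ in its interior. For a unit vector $e$, let
$$\kappa_d=E\,\mathrm{vol}_{d-1}\{w\in e^\perp:h_{V\cap e^\perp}(w)\le1\},\qquad\kappa_1=1.$$
This is finite because $V$ contains the ball of radius $\min_{y\in\Pi}|y|/2$ about $0$.

Define
$$v(s)^2=\frac{1+s}{s}\left|1+s^{2H-1}-(1+s)^{2H-1}\right|,\qquad0<s\le1,$$
$$J=\int_0^1s^{d-1}v(s)^\alpha\Big(\frac{1+s}2\Big)^{d-1-\alpha}\mathrm ds\ \text{ if }H>H_*,\qquad J=\frac{2^d}d\ \text{ if }H=H_*.$$
The function and the design density enter only through
$$I=\int_S\int_{\mathbb S^{d-1}}\rho^2\Big(\frac{\rho}{\sqrt{\det A}}\Big)^{\alpha_0/d}(e^TAe)^{\alpha_0/2-\alpha}\,\mathrm de\,\mathrm dx.$$
Finally, define a constant $D$ and a random pair $(U,U')$ by
$$\begin{array}{lll}
H<H_*:&D=I/(2d),&(U,U')=(h_V(e),h_V(-e));\\[3pt]
H\ge H_*:&D=\kappa_dB(\alpha-d+1,d)\,JI/(2-H),\quad&(U,U')=(1,\infty).
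\end{array}$$
The threshold is
$$n_r=\sigma^2\,r^{(4-2H)/d}\,(D\,rL_r)^{2/\alpha}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $r\to\infty$ with $\nu/n_r\to t\in(0,\infty)$ and $\nu/n\to\theta\in[0,1]$. Then*
$$p_{n,r}\Rightarrow\prod_{k\ge1}\Big[\Phi\big(\sqrt\theta Z_k+\sqrt t\,T_k^{1/\alpha}U_k\big)-\Phi\big(\sqrt\theta Z_k-\sqrt t\,T_k^{1/\alpha}U_k'\big)\Big].\tag{1}$$
*Here $(T_k)$ is a unit-rate Poisson process on $(0,\infty)$, the $Z_k$ are standard normal, the $(U_k,U_k')$ are copies of $(U,U')$, and all of these are independent.*

Each factor comes from one rare configuration. A close pair imposes a two-sided constraint on a slope. A triple imposes a one-sided constraint on a change of slope, so the second term vanishes when $H\ge H_*$.

**Corollary 1.** *Under Assumptions 1 and 2, as $r\to\infty$, $p_{n,r}\to1$ in probability if $\nu/n_r\to\infty$, and $p_{n,r}\to0$ in probability if $\nu/n_r\to0$.*

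For example, when $d=1$ and $H=0$,
$$n_r=4\sigma^2\Big(\int_S\rho^3/g''\Big)^2r^6\log^2r.$$

Both results follow from a statement about several noisy copies of $g$. Set
$$\delta=r^{-1/d},\qquad\epsilon=(rL_r)^{-1/\alpha}.$$

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\sigma=1$, and fix $m\ge1$. Let $\xi^1,\dots,\xi^m$ be centered jointly Gaussian fields, independent of the design, with*
$$\mathrm{Cov}(\xi^l(x),\xi^{l'}(x'))=\Sigma^{(r)}_{ll'}\,\gamma(x-x'),$$
*where $\Sigma^{(r)}$ converges to a positive definite matrix $\Sigma$. Then*
$$P\big(g+\epsilon\delta^{2-H}\xi^l\in\mathbb C\text{ for all }l\big)\to e^{-\Lambda},$$
*where*
$$\Lambda=D\,E\Big[\max_l\max(N_l/U,-N_l/U')\Big]^\alpha\in(0,\infty)$$
*and $N\sim N(0,\Sigma)$ is independent of $(U,U')$. The power is inside the expectation.*

We prove Proposition 1 in Section 4.

*Proof of Theorem 1.* The moment $Ep_{n,r}^m$ is the probability that $m$ conditionally independent posterior draws $F^1,\dots,F^m$ all lie in $\mathbb C$. When $\Gamma$ is known, given the design, the vectors $F^l-g$ are jointly Gaussian with cross-covariances $\Sigma'_{ll'}\Gamma$, where $\Sigma'_{ll'}=(1+\mathbf 1\{l=l'\})/n$.

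When $\Gamma$ is unknown, an orthogonal transformation of the replications gives $\Xi=\sum_{j<n}\xi'_j\xi_j'^{\,T}$. Here the $\xi'_j$ are independent copies of $\xi$, independent of the mean noise field. Hence we may take
$$F^l=\bar Y+(n\chi_l)^{-1/2}\sum_{j<n}G_{lj}\xi'_j,$$
with independent standard normal $G_{lj}$ and $\chi_l\sim\chi^2_\nu$. Given $G$ and $\chi$, the draws have the same Gaussian form, with
$$\Sigma'_{ll'}=\frac1n+\frac{\langle G_l,G_{l'}\rangle}{n\sqrt{\chi_l\chi_{l'}}}.$$

In both cases $\nu\Sigma'_{ll'}\to\theta+\mathbf 1\{l=l'\}$ in probability. Also $\sigma n_r^{-1/2}=D^{-1/\alpha}\epsilon\delta^{2-H}$. Apply Proposition 1 to the noise divided by $\sigma$, conditionally on $G$ and $\chi$, along subsequences where the convergence is almost sure. Bounded convergence gives
$$Ep_{n,r}^m\to\exp\{-t^{-\alpha/2}E\,\Theta^\alpha\},\qquad\Theta=\max_l\max(N_l/U,-N_l/U'),$$
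where $N_l=Z'_l-\sqrt\theta Z$ for independent standard normals $Z,Z'_1,\dots,Z'_m$.

By the generating functional of a marked Poisson process, the $m$th moment of the product in (1) is
$$\exp\Big\{-\int_0^\infty P(\Theta>\sqrt t\,u^{1/\alpha})\,\mathrm du\Big\},$$
which is the same number. All the variables lie in $[0,1]$, so convergence of moments proves (1). ∎

*Proof of Corollary 1.* The case $m=1$ above shows that
$$Ep_{n,r}=P(g+\mu\xi\in\mathbb C),\tag{2}$$
where $\mu=(\Sigma'_{11})^{1/2}$ is independent of $\xi$ and the design. Both $\nu\mu^2$ and its reciprocal are tight, even if $\nu$ stays bounded. Since $\mathbb C$ is convex and contains $g$, the event in (2) shrinks as $\mu$ grows.

By Proposition 1, $P(g+xn_r^{-1/2}\xi\in\mathbb C)\to\exp(-\Lambda_1x^\alpha)$ for every $x>0$, with a constant $\Lambda_1\in(0,\infty)$. Let $x\to0$ or $x\to\infty$. ∎

## 4. The Infeasible Linear Systems

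This section proves Proposition 1, so $\sigma=1$. We show that an infeasible system is almost always caused by an isolated pair or triple. We then count those configurations.

### 4.1. The Noise at Small Scales

Let $\zeta=0$ if $H<1$, and let $\zeta$ be the mean-square gradient of $\xi$ if $H>1$. Put
$$\Delta(x,u)=\xi(x+u)-\xi(x)-\langle\zeta(x),u\rangle.$$

**Lemma 1.**

(a) *$\mathrm{Var}\,\Delta(x,u)\le C|u|^{2H}$ for $|u|\le\operatorname{diam}S$. If $H<1$, the variance is asymptotic to $|u|^{2H}$ as $u\to0$.*

(b) *$\mathrm{Cov}(\Delta(x,u),\Delta(x',u'))=o(|u|^H|u'|^H)$ as $u,u'\to0$, uniformly for $x,x'\in S$ with $|x-x'|$ bounded away from $0$.*

(c) *If $b\to0$, $a/b\to s\in(0,1]$, and the unit vectors $e_1,e_2$ satisfy $e_1+e_2\to0$, then*
$$b^{2-2H}\,\mathrm{Var}\big(\Delta(x,ae_1)/a+\Delta(x,be_2)/b\big)\to v(s)^2.$$

*Proof.* For $H<1$, part (a) is Assumption 2. For $H>1$, use
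$$\Delta(x,u)=\int_0^1\langle\zeta(x+su)-\zeta(x),u\rangle\,\mathrm ds,\qquad\mathrm{Cov}(\zeta(x),\zeta(x'))=-\nabla^2\gamma(x-x').$$

By Taylor's theorem, the covariance in (b) is $O(|u||u'|)$ if $H<1$ and $O(|u|^2|u'|^2)$ if $H>1$.

In (c), the variance is a linear expression in $\gamma-\gamma(0)$ if $H<1$, and in $\nabla^2\gamma-\nabla^2\gamma(0)$ if $H>1$. With error $o(1)$, we may therefore replace $\gamma(u)$ by $-|u|^{2H}/2$ or $+|u|^{2H}/2$, respectively, taking the value $0$ at $u=0$. By homogeneity and continuity we may then set $b=1$, $a=s$ and $e_1=-e_2$. The gradient terms cancel. What remains is the quadratic form with weights $1/s$, $-(1+1/s)$, $1$ at the collinear points $-s,0,1$. It equals $v(s)^2$. ∎

### 4.2. A Necessary Condition for Infeasibility

For $x$ and $x+\delta y$ in $S$, define
$$q_x(y)=\delta^{-2}\big[g(x+\delta y)-g(x)-\delta\langle\nabla g(x),y\rangle\big],\qquad R^l_x(y)=\delta^{-H}\Delta^l(x,\delta y),$$
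where $\Delta^l$ is formed from $\xi^l$. There is a $\lambda>0$ with $q_x(y)\ge\lambda|y|^2$. Moreover $q_x(y)-y^TA(x)y/2\to0$, uniformly in $x$ and in bounded $y$.

Fix $i$, write $x=X_i$, and let $\mathcal P=\{(X_j-x)/\delta:j\ne i\}$. After an affine change of $z$, the system (LS$_i$) for $g+\epsilon\delta^{2-H}\xi^l$ becomes
$$\langle z,y\rangle\le q_x(y)+\epsilon R^l_x(y)\quad\text{for all }y\in\mathcal P.\tag{3}$$
We say that $i$ *fails* if (3) is infeasible for some $l$.

Let $y_1=ae_1$, $y_2=be_2$ and $y_3$ be the three shortest vectors in $\mathcal P$, with lengths $a<b<c$. Put
$$\beta=|e_1+e_2|,\qquad\psi=\epsilon(a^{H-1}+b^{H-1}),\qquad M=\max_l\max_{j=1,2}\frac{|R^l_x(y_j)|}{|y_j|^H}.$$

**Lemma 2.** *On an event $\mathcal G$ whose probability tends to one, every failing index satisfies*
$$b+c\beta\le6\psi M/\lambda.\tag{4}$$

*Proof.* Let $c_r=r^{-1/(3d)}/\log r$. Let $\mathcal G$ be the event that, for every $i$, we have $c\ge c_r$ and $|R_x^l(y)|\le|y|^H\log r$ for all $l$ and all $y\in\mathcal P$. By a union bound and Lemma 1(a),
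$$P(\mathcal G^c)\le Crc_r^{3d}+Cr^2e^{-(\log r)^2/C}\to0.$$

Since $\epsilon\le r^{-(2-H)/(3d-1)}$, we have $\epsilon c_r^{H-2}\log r\to0$. So on $\mathcal G$, for large $r$, the right side of (3) is at least $\lambda|y|^2/2$ whenever $|y|\ge c$. All those constraints hold on the ball $|z|\le\lambda c/2$.

The two remaining constraints are implied by
$$\langle z,e_1\rangle\le-\psi M,\qquad\langle z,e_2\rangle\le\lambda b-\psi M.$$
If $\psi M\le\lambda b/2$, then $z=-\lambda be_1/2$ is feasible. If $\beta>0$ and $\psi M\le\lambda c\beta/4$, then $z=-\lambda c(e_1+e_2)/(2\beta)$ is feasible, because $\langle e_1+e_2,e_j\rangle=\beta^2/2$. A failing index meets neither condition, which gives (4). ∎

We next bound the expected number of indices satisfying (4). Since $S$ is convex, a ball of radius $u\le\operatorname{diam}S$ centered in $S$ has probability at least $u^d/C$ under $\rho$. Thus, given $X_i$, the density of $(y_1,y_2,y_3)$ is at most $Ce^{-c^d/C}$.

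Given the design, (4) has probability at most $C\exp\{-(b^2+c^2\beta^2)/(C\psi^2)\}$. The set $\{e_1:\beta\le u\}$ has measure at most $Cu^{d-1}$. Integrating over directions, the expected number of indices satisfying (4) with distances in $\mathrm da\,\mathrm db\,\mathrm dc$ is at most
$$Cr\,a^{d-1}b^{d-1}\min(c,\psi)^{d-1}e^{-(b^2/\psi^2+c^d)/C}\,\mathrm da\,\mathrm db\,\mathrm dc,\qquad a<b<c.\tag{5}$$
If we also require $\beta>Kb$, then splitting the exponent in half gives an additional factor
$$\exp\{-K^2c^2b^2/(C\psi^2)\}.\tag{6}$$

### 4.3. Pairs and Triples

Fix $K\ge3$. We define *defects* separately in the two regimes.

**Pairs ($H<H_*$).** Put $\tau=a^{1-H}/\epsilon$, so that
$$r\,a^{d-1}\mathrm da=(\alpha/d)\,\tau^{\alpha-1}\mathrm d\tau.\tag{7}$$
Call $y_1$ *admissible* if $1/K\le\tau\le K$. A defect is a pair of indices $i<j$ such that $(X_j-X_i)/\delta$ is admissible, no other design point lies within $\delta/K$ of $X_i$, and $i$ or $j$ fails.

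**Triples ($H\ge H_*$).** Put $s=a/b$, $\bar v(s)=1+s^{H-1}$ and $\tau=b/\psi$. Then $b^{2-H}=\epsilon\tau\bar v(s)$, and
$$r\,a^{d-1}b^{2d-2}\,\mathrm da\,\mathrm db=\frac{s^{d-1}\bar v(s)^\alpha}{(2-H)L_r}\,\tau^{\alpha-1}\,\mathrm ds\,\mathrm d\tau.\tag{8}$$
Call $(y_1,y_2)$ *admissible* if $1/K\le\tau\le K$, $\beta\le Kb$, and

- $1/K\le s<1$, when $H>H_*$;
- $s=r^{-\omega/d}$ with $1/K\le\omega\le1-1/K$, when $H=H_*$.

A defect is a triple of indices $(i,j,j')$ such that $((X_j-X_i)/\delta,(X_{j'}-X_i)/\delta)$ is admissible, no other design point lies within $\delta/K$ of $X_i$, and $i$ fails.

Admissible vectors tend to $0$ uniformly as $r\to\infty$. At $H_*$ this holds because $\epsilon s^{H-1}\le r^{(\omega-1)/\alpha}$. Hence, for large $r$, two defects that share a point consist of the same points. The order of a triple is determined by $\beta\to0$ and $a<b$. So distinct defects are disjoint.

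**Lemma 3.** *The expected number of failing indices on $\mathcal G$ is bounded in $r$. The expected number on $\mathcal G$ that belong to no defect tends to $0$ as $r\to\infty$ and then $K\to\infty$.*

*Proof.* Suppose $H<H_*$. Then $1/\tau\le\psi\le2/\tau$. By (7), the measure (5) is at most
$$C\tau^{\alpha-1}b^{d-1}\min(c,1/\tau)^{d-1}e^{-(b^2\tau^2+c^d)/C}\,\mathrm d\tau\,\mathrm db\,\mathrm dc,\qquad b<c.$$
This bound does not depend on $r$. Integrating out $b$ and $c$ leaves at most $C\tau^{\alpha-1}\min(1,\tau^{-(2d-1)})$, which is integrable because $\alpha<2d-1$. For large $r$, a failing index in no defect has $\tau\notin[1/K,K]$ or $b\le2/K$. Dominated convergence gives the claim.

Suppose $H\ge H_*$. By (8) and $\psi=b/\tau$, the measure (5) is at most
$$CL_r^{-1}s^{d-1}\bar v(s)^\alpha\,\mathrm ds\;\tau^{\alpha-d}e^{-(\tau^2+c^d)/C}\,\mathrm d\tau\,\mathrm dc,\qquad b<c.\tag{9}$$
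If $H>H_*$, then $(1-H)\alpha<d$, so (9) is dominated by a fixed finite measure. The mass where $s<1/K$, $\tau\notin[1/K,K]$ or $c\le1/K$ tends to $0$ as $K\to\infty$. So does the contribution of $\beta>Kb$, by (6).

If $H=H_*$, then $(1-H)\alpha=d$, so the factor involving $s$ in (9) is at most $C\,\mathrm d\omega$. The restriction $b<c$ forces
$$0<\omega\le1+\frac{\log\log r+\alpha\log^+(c^{2-H}/\tau)}{\log r}.$$
The logarithm is integrable against the remaining factor in (9). Thus the range $\omega>1$ has mass $o(1)$, and the inadmissible part of $(0,1]$ has mass $O(1/K)$. The conditions on $\tau$, $c$ and $\beta$ are handled as before. ∎

### 4.4. A Poisson Limit

Let $W_K$ be the number of defects.

**Lemma 4.** *As $r\to\infty$, $W_K$ converges in distribution to a Poisson variable with some mean $\Lambda_K$. Moreover $\Lambda_K\uparrow\Lambda$ as $K\to\infty$.*

*Proof.* Because defects are disjoint, the $k$th factorial moment of $W_K$ is an integral over the positions of $k$ disjoint admissible pairs or triples. The integrand is the conditional probability that all of them are defects. We find the limits of the integrating measure and of the integrand.

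*Step 1: the measure.* For a pair write $e=e_1$. By (7), each pair contributes asymptotically the measure
$$\frac{\alpha}{2d}\,\rho(x)^2\,\tau^{\alpha-1}\,\mathrm d\tau\,\mathrm de\,\mathrm dx.\tag{10}$$

For a triple write $e=e_2$, and let $bw$ be the component of $e_1$ orthogonal to $e$. On the admissible set, $\mathrm de_1=(1+o(1))b^{d-1}\mathrm dw$ and $(e_1+e_2)/b\to w$. When $d=1$, $w=0$ and $\mathrm dw$ is a unit mass. By (8), each triple contributes asymptotically
$$\frac{\rho(x)^3}{2-H}\,s^{d-1}\bar v(s)^\alpha\,\mathrm ds\;\tau^{\alpha-1}\,\mathrm d\tau\,\mathrm dw\,\mathrm de\,\mathrm dx,\qquad|w|\le K.\tag{11}$$
At $H_*$, replace $s^{d-1}\bar v(s)^\alpha\mathrm ds$ by $d^{-1}\mathrm d\omega$.

In all cases the coordinates range over a bounded set, and the densities converge boundedly almost everywhere. From now on fix these coordinates, with the $k$ locations $x$ distinct and interior to $S$.

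*Step 2: the surrounding points.* Around each location, the remaining design points, rescaled by $\delta$, converge to a Poisson process $\Pi_x$ of rate $\rho(x)$. These $k$ processes are independent. By Lemma 1(a) and a union bound, the maximum of $\epsilon|R^l_x(y)|/|y|^2$ over design points with $|y|\ge1/(2K)$ tends to $0$ in probability.

We use the Skorokhod representation for these limits and for those in Step 3. The isolation condition in the definition of a defect then converges to the same condition on $\Pi_x$. When it holds, the set $\widetilde V$ cut out by the constraints (3) from points outside the pair or triple converges to
$$V_x=\{z:\langle z,y\rangle\le y^TA(x)y/2\text{ for all }y\in\Pi_x\}.$$

To see this, choose $L$ so large that $V_x$ is determined by the points with $|y|<L$ and lies in the ball of radius $\lambda L/4$. We may assume that no point of $\Pi_x$ has length $L$. The finitely many constraints with $|y|<L$ converge, and all the others hold on the ball of radius $\lambda L/2$. The convergence is in the Hausdorff metric, and each interior point of $V_x$ eventually lies in $\widetilde V$. For a pair, the same argument gives the same limit at its second point.

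Put $\varrho=\rho/\sqrt{\det A}$. The change of variables $y\mapsto A^{1/2}y$ shows that
$$V_x\overset{d}{=}\varrho^{-1/d}A^{1/2}V.\tag{12}$$

*Step 3: the constraints inside a defect.* For a pair, the remaining constraint at $i$ converges to $\langle z,e\rangle\le N_l/\tau$, by Lemma 1(a). Since $\zeta=0$, the one at $j$ converges to $\langle z,e\rangle\ge N_l/\tau$. So in the limit, $i$ or $j$ fails exactly when
$$\tau<\max_l\max\Big(\frac{N_l}{h_{V_x}(e)},\frac{-N_l}{h_{V_x}(-e)}\Big).\tag{13}$$

For a triple, fix $l$ and write the two remaining constraints as $\langle z,e_j\rangle\le\varphi_j$, $j=1,2$. Each $\varphi_j$ is $O_P(b+\psi)$ and so tends to $0$. By Lemma 1(c),
$$\frac{\varphi_1+\varphi_2}{b}\to\Psi_l:=Q+\frac{v(s)}{\bar v(s)\tau}N_l,\qquad Q=\frac{1+s}2\,e^TAe.$$
At $H_*$ we have $s\to0$, and the noise at $y_1$ dominates. Lemma 1(a) then gives the same formula with $s=0$ and $v/\bar v=1$.

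Let $m_0=\min\{\langle z,w\rangle:z\in V_x\cap e^\perp\}$. If $m_0<\Psi_l$, choose $z_0\in e^\perp$ interior to $V_x$ with $\langle z_0,w\rangle<\Psi_l$. The point $z=z_0+\varphi_2e$ eventually lies in $\widetilde V$ and meets the second constraint with equality. It eventually meets the first as well, because $\langle z,e_1+e_2\rangle/b\to\langle z_0,w\rangle$.

Conversely, suppose that the system is feasible along a subsequence. Any limit point $z$ of solutions lies in $V_x$, and the two constraints force $\langle z,e\rangle=0$. Adding the constraints and dividing by $b$ gives $\langle z,w\rangle\le\Psi_l$, so $m_0\le\Psi_l$.

Thus, with $N^*=\max_l(-N_l)$, the limiting condition for failure is
$$h_{V_x\cap e^\perp}(-w)<\frac{v(s)}{\bar v(s)\tau}N^*-Q.\tag{14}$$

The vectors $N$ are independent of the processes $\Pi_x$, so ties have probability zero. The vectors $N$ at distinct locations are independent by Lemma 1(b). The integrand therefore converges to a product of $k$ factors.

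By bounded convergence, the $k$th factorial moment tends to $\Lambda_K^k$, where $\Lambda_K$ is the limit of the first moment. This proves the Poisson limit. As $K\to\infty$, $\Lambda_K$ increases to the unrestricted integral of the probability of (13) against (10), or of (14) against (11).

*Step 4: the mean.* For pairs, (12) and isotropy show that $(h_{V_x}(e),h_{V_x}(-e))$ has the law of $\varrho^{-1/d}(e^TAe)^{1/2}(U,U')$. Integrating over $\tau$ gives $\Lambda$ with $D=I/(2d)$.

For triples, the set $\{w\in e^\perp:h_{V_x\cap e^\perp}(w)\le1\}$ is the projection onto $e^\perp$ of the polar body of $V_x$. By (12), that polar body is distributed as the image of the polar body of $V$ under $T=\varrho^{1/d}A^{-1/2}$. For any convex body $F$, the projection of $TF$ along $e$ has $|\det T|\,|T^{-1}e|$ times the volume of the projection of $F$ along $T^{-1}e$. By isotropy, our set has mean volume
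$$\kappa_d\,\rho^{-1}\varrho^{2-1/d}(e^TAe)^{1/2}.\tag{15}$$

Integrating (14) over $w$ multiplies (15) by the $(d-1)$th power of the right side of (14), where that side is positive. For $N^*>0$, the substitution $\bar v\tau=uvN^*/Q$ gives
$$\int_0^{vN^*/(\bar vQ)}\bar v^\alpha\tau^{\alpha-1}\Big(\frac{vN^*}{\bar v\tau}-Q\Big)^{d-1}\mathrm d\tau=(vN^*)^\alpha Q^{d-1-\alpha}B(\alpha-d+1,d).$$
At $H_*$, read $v=\bar v=1$ and $s=0$ in this identity. The integral over $s$ or $\omega$ now gives $J$, and the integral over $e$ and $x$ gives $I$. The total is $D\,E[\max(N^*,0)^\alpha]$, which equals $\Lambda$ because $N$ is symmetric. ∎

*Proof of Proposition 1.* If no index fails, then $W_K=0$. If $W_K=0$ and some index fails, then either $\mathcal G$ does not occur, or $\mathcal G$ occurs and a failing index belongs to no defect. Lemmas 2–4 give the limit $e^{-\Lambda}$.

Each defect contains a failing index. So Lemma 3 and Fatou's lemma, applied to $W_K\mathbf 1_{\mathcal G}$, bound $\Lambda_K$ uniformly in $K$. Hence $\Lambda<\infty$. Positivity is clear from the formula. ∎

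## 5. Other Designs

We compare independent points with two alternatives. One keeps the points apart. The other is a scaled-up version of the *line design* of Jian and Henderson (2017, Section 8). It uses $r/3$ independent chords of $S$, each through a uniform point in a uniform direction, with three uniform points on each chord.

**Proposition 2.** *Let $S$ and $g$ be as in Assumption 1, let Assumption 2 hold, and let $r\to\infty$.*

(a) *There is a constant $C$ such that $p_{n,r}\to1$ in probability whenever the design points are at least $\eta_r$ apart, are chosen independently of the noise, and $\nu\ge C\eta_r^{2H-4}\log r$.*

(b) *For the line design, $p_{n,r}\to0$ in probability whenever $\nu=o(r^{2-H})$.*

*Proof.* Identity (2) holds for these designs too.

(a) With probability tending to one, $\nu\mu^2\le3$ and
$$|\Delta(X_i,X_j-X_i)|\le C'\sqrt{\log r}\,|X_j-X_i|^H\quad\text{for all }i\ne j.$$
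If $C$ is large enough, $\mu$ times the right side is at most $\lambda|X_j-X_i|^2$. Then $z=\nabla g(X_i)+\mu\zeta(X_i)$ solves (LS$_i$) for every $i$.

(b) Choose $b_r\to0$ with $rb_r^2\to\infty$ and $\nu b_r^{4-2H}\to0$. Fix $k$ disjoint closed balls in the interior of $S$. A given chord places its triple in a given ball, with both gaps in $[b_r,2b_r]$, with probability at least $b_r^2/C$. So every ball contains such a triple with probability tending to one.

Convexity requires a nonnegative change of slope along each triple. The contribution of $g$ is $O(b_r)$. By Lemma 1(c), the contribution of the noise is centered normal with standard deviation of order $\mu b_r^{H-1}$, which is much larger. By Lemma 1(b), the $k$ noise terms are asymptotically independent. Hence $\limsup Ep_{n,r}\le2^{-k}$ for every $k$. ∎

A design with separation of order $r^{-1/d}$ therefore needs only $\nu=O(r^{(4-2H)/d}\log r)$. This is smaller than $n_r$ by a factor of order at least $r^{2/\alpha}/\log r$. In contrast, the line design needs a polynomially larger $\nu$ than independent points when $d\ge4$, or when $d=3$ and $H>0$. Collinear points may help to expose nonconvexity, but in these cases they make convexity slower to confirm.

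## 6. Conclusion

For a smooth strongly convex function, an independently sampled design, and Gaussian noise satisfying Assumption 2, we have found the scale on which the posterior probability of convexity moves from zero to one, and its limiting law on that scale.

There are three practical consequences. Common random numbers lower the exponent of $r$ when they make the noise smoother, but any independent component in the noise restores the exponent of independent sampling. Treating the covariance as unknown shifts the threshold by $r$ replications. And since a few pairs or triples set the threshold, keeping the design points apart reduces the required $\nu$ by a polynomial factor.

We have not treated $H=1$, non-Gaussian replications, or Hessians that degenerate somewhere in $S$. The results are asymptotic, and we give no rate of convergence in $r$.

## References

Abrevaya, J., W. Jiang. 2005. A nonparametric approach to measuring and testing curvature. *J. Bus. Econom. Statist.* 23, 1–19.

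Aurenhammer, F. 1987. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16, 78–96.

Bárány, I. 2001. A note on Sylvester's four-point problem. *Studia Sci. Math. Hungar.* 38, 73–77.

Calka, P., N. Chenavier. 2014. Extreme values for characteristic radii of a Poisson–Voronoi tessellation. *Extremes* 17, 359–385.

Devillers, O., M. Glisse, X. Goaoc, R. Thomasse. 2016. Smoothed complexity of convex hulls by witnesses and collectors. *J. Comput. Geom.* 7(2), 101–144.

Gelman, A., J. B. Carlin, H. S. Stern, D. B. Rubin. 2003. *Bayesian Data Analysis*, 2nd ed. Chapman & Hall/CRC.

Glasserman, P., D. D. Yao. 1992. Some guidelines and guarantees for common random numbers. *Management Sci.* 38, 884–908.

Gusakova, A., M. in Wolde-Lübke. 2026. Limits of Poisson–Laguerre tessellations. arXiv:2602.06906.

Irlbeck, M., Z. Kabluchko. 2026. Ellipsoids maximize the probability of convex position. arXiv:2612.50847.

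Jian, N., S. G. Henderson. 2017. Estimating the probability that a function observed with noise is convex. arXiv:1703.04185.

Juditsky, A., A. Nemirovski. 2002. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30, 498–527.

Lautensack, C., S. Zuyev. 2008. Random Laguerre tessellations. *Adv. Appl. Probab.* 40, 630–650.

L'Ecuyer, P., G. Perron. 1994. On the convergence rates of IPA and FDC derivative estimators. *Oper. Res.* 42, 643–656.

Schulte, M., M. Švarc Petráková. 2026. Point process convergence of large inradii of Poisson–Laguerre tessellations. arXiv:2609.20750.

Silverman, B., T. Brown. 1978. Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15, 815–825.
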